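# Mislearning Means and Variances from Censored Data: Convergence and Early Stopping in Two-Period Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

He (2018) showed that agents with the gambler's fallacy who learn the means of a two-period stopping problem from censored histories converge to a unique steady state and stop too early. I let the agents learn all five parameters of their Gaussian model, with the variances and the strength of reversals restricted to compact positive intervals. Feedback need not then be monotone, and steady states need not be unique. Beliefs and cutoffs nevertheless converge to a single steady state, provided agents see all past histories and very bad first draws are worth rejecting. This holds in large generations. It also holds almost surely for Bayesians who move one at a time, if their prior density is bounded and dominates a multiple of a Gaussian density. The true draws need only be independent with finite fourth moments, the first having a continuous positive density. When they are Gaussian and the true variance is feasible, uniqueness and early stopping hold whenever the marginal payoff from the second draw never rises by a factor above $R^*\approx13.003$. This constant is sharp for both conclusions.

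# 1 Introduction

A person with the gambler's fallacy expects good luck to follow bad. In a stopping problem, this belief interacts with the way records are produced. A manager interviews a second candidate only after rejecting the first, so every recorded second candidate follows a disappointment. A biased reader of these records credits part of the second candidates' quality to a reversal of luck, and underrates their pool. Her hiring standard then determines which records her successors read.

He (2018) introduced this model. His main result (Propositions 6–8 and Corollary 1) is that generations converge monotonically to a unique steady state with too low a cutoff. It assumes Gaussian draws, known variances, a bias coefficient below one in magnitude, and a payoff condition that makes learning a contraction. His Section 6 shows that agents who also estimate variances exaggerate them, and that the dynamics stay monotone when payoffs are convex. It does not determine whether these agents converge, whether their steady state is unique, or whether they stop too early. This paper addresses all three questions.

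**Convergence.** Theorem 1 proves convergence when agents are jointly uncertain about means, variances and the strength of reversals, and observe all past histories. It needs the regularity conditions of Section 2 and the condition that very bad first draws are worth rejecting. It needs no contraction, no convexity of payoffs, no uniqueness of the steady state, and no symmetry or log-concavity of the true draws. The reason is geometric. As the cutoff varies, the first two moments of the rejected draws trace out a convex curve. A bounded running average of points on this curve cannot cycle under any Lipschitz rule for choosing the next point.

**Uniqueness and early stopping.** Theorem 2 concerns Gaussian draws whose true variance the agents consider possible. The steady state is unique and stops too early if the marginal payoff from the second draw never rises by more than the factor

$$R^*:=\frac{\mathbb E(1-N)^+}{\mathbb E(N-1)^+}\approx13.003,\qquad N\sim\mathcal N(0,1).$$

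This covers all concave payoffs, and search with recall probability up to $q^*:=1-1/R^*\approx0.923$. For every higher recall probability, there are search problems in which society almost surely ends up stopping too *late*, and others with at least three steady states.

The results concern two-period games, Gaussian subjective models, and compact ranges for the variances and the bias. I give no rate of convergence. Full memory cannot be dropped from Theorem 1: if each generation sees only the previous one, convergence can fail.

## 1.1 Related Theoretical Work

The closest work is He (2018), its revision He (2019), and the published version He (2022). The later versions prove almost sure convergence for agents who move one at a time and learn only the two means. The 2019 version allows symmetric log-concave subjective models and priors with bounded support, which I do not treat. Lemma 2 below combines He's formulas for unknown variances, unknown bias and pooled generations. Exaggerated variance under the gambler's fallacy, called *fictitious variation*, goes back to Rabin (2002) and Rabin and Vayanos (2010).

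Steady states are Berk–Nash equilibria (Esponda and Pouzo, 2016). Heidhues, Kőszegi, and Strack (2018, 2021) prove convergence to such equilibria with one unknown parameter. In general, misspecified learning can cycle (Nyarko, 1991; Esponda, Pouzo, and Yamamoto, 2021). From the last paper I take the idea of tracking averages of past actions in place of beliefs. My Lyapunov function is defined by solving an auxiliary differential equation, a device similar in spirit to that of Zelenyak (1968) for parabolic equations.

The payoff restriction in Theorem 2 bounds the index of greediness of Chateauneuf, Cohen, and Meilijson (2005). Müller, Scarsini, Tsetlin, and Winkler (2017) study the associated dominance order, including for location-scale families, and inequality (7) is a comparison of that kind. The contribution here is to identify the index that censoring makes critical.

## 1.2 Roadmap

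Section 2 presents the model and Section 3 the preliminary results. Section 4 gives an example of negative feedback. Sections 5 and 6 contain the two theorems. Proofs not given in the text are in Appendix A.

# 2 Model

## 2.1 The Stage Game

An agent sees $x_1$. She either stops and receives $u_1(x_1)$, or continues, sees $x_2$, and receives $u_2(x_1,x_2)$. Her history records $x_2$ only if she continues. Using *cutoff* $c$ means continuing exactly when $x_1\le c$. Write $\Delta(x_1,x_2):=u_2(x_1,x_2)-u_1(x_1)$.

**Assumption 1.** *$\Delta$ is continuous, strictly decreasing in $x_1$, strictly increasing in $x_2$, and takes both signs. Each $\Delta(x_1,\cdot)$ is integrable under every Gaussian distribution.*

Apart from integrability, this is implied by Assumption 1 of He (2018). The expected gain from continuing after $x$, when the second draw is thought to be $\mathcal N(\nu,s)$, is

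$$D(x,\nu,s):=\mathbb E\,\Delta(x,\nu+\sqrt s\,N).$$

**Example 1** (Search)**.** Let $u_1=x_1$ and $u_2=q\max(x_1,x_2)+(1-q)x_2-\kappa$, with recall probability $q\in[0,1)$ and search cost $\kappa\ge0$. Then $\Delta=q(x_2-x_1)^++(1-q)(x_2-x_1)-\kappa$ satisfies Assumption 1. ♦

## 2.2 True and Perceived Distributions

**Assumption 2.** *The true draws $X_1,X_2$ are independent and have finite fourth moments. $X_1$ has a continuous, strictly positive density $f$.*

Let $\mu_i^\bullet$ and $s_i^\bullet$ be the true means and variances, and let $F$ be the distribution function of $X_1$. Define

$$m(c):=\mathbb E[X_1\mid X_1\le c],\quad M(c):=\mathbb E[X_1^2\mid X_1\le c],\quad v:=M-m^2,\quad d(c):=c-m(c)>0.$$

A subjective model $\theta=(\mu_1,\mu_2,s_1,s_2,g)$ specifies

$$X_1\sim\mathcal N(\mu_1,s_1),\qquad (X_2\mid X_1=x)\sim\mathcal N(\nu_\theta(x),s_2),\qquad \nu_\theta(x):=\mu_2-g(x-\mu_1).$$

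Here $g$ is $-\gamma$ in the notation of He (2018). The feasible models form $\mathbb R^2\times I_1\times I_2\times[\underline g,\bar g]$. The three intervals are compact subsets of $(0,\infty)$, and any of them may be a single point. Write $I_2=[\underline s,\bar s]$, and let $[s]_I$ denote the point of $I$ nearest to $s$.

**Assumption 3** (Very bad draws are worth rejecting)**.** *There are $c^\dagger\in\mathbb R$ and $\delta>0$ such that $D(c,\mu_2^\bullet-\bar g\,d(c),s)\ge\delta$ for all $c\le c^\dagger$ and $s\in I_2$.*

*Claim* 1. Let $X_1$ be Gaussian. Then Assumption 3 holds if and only if, for each $s\in I_2$, some $c$ has $D(c,\mu_2^\bullet,s)>0$. In particular, it holds in Example 1.

## 2.3 Learning Environments

Each agent plays once and maximizes her own expected payoff. Draws are independent across agents. Fix any initial cutoff $c_0\in\mathbb R$.

**Large generations.** Each generation is a unit continuum of agents, and generation 0 uses $c_0$. Generation $t\ge1$ sees the histories of all earlier generations. It adopts the *pseudo-true* model, which maximizes their expected log-likelihood, and uses the cutoff $c_t$ that is optimal under this model. In the **short-memory** variant, it sees only generation $t-1$.

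**Sequential learning.** Agents $t=1,2,\dots$ move one at a time and see all earlier histories. They use $c_0$ until someone has continued. Thereafter agent $t$ uses the cutoff $c_t$ that is optimal under her Bayesian posterior $\Pi_t$.

**Assumption 4.** *The prior has a density $\pi$ with respect to Lebesgue measure in $(\mu_1,\mu_2)$ and the uniform distribution in $(s_1,s_2,g)$. For some constant $K_\pi$,*

$$K_\pi^{-1}e^{-K_\pi(\mu_1^2+\mu_2^2)}\le\pi\le K_\pi .$$

Assumptions 1–3 are maintained from now on. The letter $K$ denotes a finite positive constant that may change from line to line.

# 3 Stopping Rules and Inference from Censored Histories

## 3.1 Optimal Cutoffs

**Lemma 1.** *(a) $D$ is strictly decreasing in $x$. The functions $D$, $\partial_\nu D$ and $\partial_sD$ are continuous, and $\partial_\nu D>0$. For $x$ in a compact set and $s\in I_2$, $|D(x,\nu,s)|\le Ke^{K\nu^2}$.*

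*(b) Let $\Pi$ be a belief under which $\Delta(x,\nu_\theta(x)+\sqrt{s_2}N)$ is integrable for every $x$. Then $J_\Pi(x):=\int D(x,\nu_\theta(x),s_2)\,d\Pi$ is continuous and strictly decreasing, and has a unique zero.*

This zero is what I call the *optimal cutoff under $\Pi$*. Thus an agent evaluates continuation using the belief about $\theta$ with which she enters the game. Her own first draw affects her forecast through $\nu_\theta$, and beliefs about $\theta$ are updated between games.

## 3.2 Pseudo-True Models and Steady States

For $\alpha\in\mathbb R$ and $w\ge0$, define

$$S(w):=[s_2^\bullet+\underline g^2w]_{I_2},\qquad \theta^*(\alpha,w):=\big(\mu_1^\bullet,\ \mu_2^\bullet-\underline g(\mu_1^\bullet-\alpha),\ [s_1^\bullet]_{I_1},\ S(w),\ \underline g\big).$$

**Lemma 2.** *Pool the histories of finitely many large generations. If the first draws in uncensored histories have mean $\alpha$ and variance $w$, then the unique pseudo-true model is $\theta^*(\alpha,w)$.*

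*Proof.* Let $P>0$ be the share of uncensored histories. Up to a constant, minus twice the expected log-likelihood is

$$\log s_1+\frac{s_1^\bullet+(\mu_1-\mu_1^\bullet)^2}{s_1}+P\left[\log s_2+\frac{s_2^\bullet+g^2w+(\nu_\theta(\alpha)-\mu_2^\bullet)^2}{s_2}\right].$$

The means can set both squares to zero. Since $w>0$, the best $g$ is $\underline g$. Finally, $\log s+a/s$ decreases for $s<a$ and increases for $s>a$. □

Let $C(\alpha,w)$ be the optimal cutoff under $\theta^*(\alpha,w)$. It is the zero of

$$J(x;\alpha,w):=D\big(x,\ \mu_2^\bullet+\underline g(\alpha-x),\ S(w)\big).$$

Since $m'=(f/F)\,d>0$, the map $m$ is a $C^1$ diffeomorphism from $\mathbb R$ onto $(-\infty,\mu_1^\bullet)$. Put $\alpha^\dagger:=m(c^\dagger)$.

**Lemma 3.** *$C$ is locally Lipschitz, and $m(C(\alpha,w))\ge\min\{\alpha,\alpha^\dagger\}$.*

*Proof.* $C$ is continuous because $J$ is continuous and strictly decreasing in $x$. By Lemma 1(a), on compact sets $J$ is Lipschitz in $(\alpha,w)$ and satisfies

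$$J(x;\alpha,w)-J(x';\alpha,w)\ge(x'-x)/K\qquad\text{for }x<x'.\tag{1}$$

Hence $C$ is locally Lipschitz. At $x=m^{-1}(\min\{\alpha,\alpha^\dagger\})\le c^\dagger$, we have $\underline g(\alpha-x)\ge-\bar g\,d(x)$. Assumption 3 gives $J(x;\alpha,w)\ge\delta$, so $C(\alpha,w)>x$. □

**Definition 1.** A **steady state** is a cutoff $c$ with $c=\Upsilon(c):=C(m(c),v(c))$. Equivalently, it is a zero of

$$\Psi(c):=D\big(c,\ \mu_2^\bullet-\underline g\,d(c),\ S(v(c))\big).$$

If $X_1$ is Gaussian and $I_2$ is a point, Claim 1 shows that $\Psi<0$ everywhere when Assumption 3 fails. In that case the assumption is necessary for a steady state to exist.

## 3.3 Truncated Gaussian Draws

**Lemma 4.** *If $X_1$ is Gaussian, then $v<s_1^\bullet$, and both $v$ and $d-\sqrt v$ are positive with strictly positive derivatives. As $c\to-\infty$, $d(c)\to0$ and $\sqrt{v(c)}/d(c)\to1$.*

These facts are essentially known. The monotonicity of $v$ is due to Sampford (1953), and that of $d-\sqrt v$ is a form of the skewness bound for log-concave laws (see Bubeck and Eldan, 2019). Appendix A gives a direct proof.

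# 4 Illustrative Example: Negative Feedback under Risk Aversion

A higher cutoff makes successors more optimistic about the mean, but it also raises their estimate of the variance. For risk-averse agents, the second effect can dominate.

Let $u_1=-e^{-\eta x_1}$ and $u_2=-e^{-\eta x_2}$, with $X_1\sim\mathcal N(0,1)$ and $X_2\sim\mathcal N(\mu_2^\bullet,1)$. Take $\underline g=\bar g=g$ and $I_2=[1,1+g^2]$. Assumptions 1 and 2 hold, and Claim 1 gives Assumption 3.

**Proposition 1.** *For every $g>0$, there are $\eta>0$ and $\mu_2^\bullet$ such that the steady state is unique, yet short-memory learning converges to it from only countably many initial cutoffs.*

*Proof.* Here $D(x,\nu,s)=0$ exactly when $x=\nu-\eta s/2$. Short-memory cutoffs are therefore the iterates of

$$\Upsilon(c)=\frac{\mu_2^\bullet+g\,m(c)-\frac\eta2\,(1+g^2v(c))}{1+g}.$$

Since $m'=1-v$ and $v'>0$ (Appendix A.2), we have $\Upsilon'<1$, so there is at most one fixed point. Choose $\eta$ so that $\Upsilon'(0)<-1$, and then $\mu_2^\bullet$ so that $\Upsilon(0)=0$. An orbit can converge to this repelling point only by hitting it. As $\Upsilon$ is analytic and nonconstant, only countably many orbits do. □

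# 5 General Learning Dynamics with Full Memory

**Theorem 1.** *Let Assumptions 1–3 hold and let $c_0$ be arbitrary.*

*(a) In large generations with full memory, $c_t$ converges to a steady state $c^\infty$. The adopted models converge to $\theta^\infty:=\theta^*(m(c^\infty),v(c^\infty))$.*

*(b) In sequential learning under Assumption 4, almost surely $c_t$ converges to a possibly random steady state $c^\infty$, and $\int|\theta-\theta^\infty|\,d\Pi_t\to0$.*

*In both cases, the limiting estimate of $\mu_2$ is strictly below $\mu_2^\bullet$.*

The last statement follows from $m(c^\infty)<\mu_1^\bullet$. Convergence rests on the next two results.

**Lemma 5.** *The function $h:=M\circ m^{-1}$ is $C^2$, with $h''>0$.*

*Proof.* Let $A_i(c):=\mathbb E[((c-X_1)^+)^i]$, so that $A_1'=F$ and $A_2'=2A_1$. Since $M'=(f/F)(c^2-M)$,

$$h'(m(c))=\frac{c^2-M(c)}{d(c)}=2c-\frac{A_2(c)}{A_1(c)}.$$

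The right side has the continuous derivative $FA_2/A_1^2>0$. □

**Proposition 2.** *Let $\hat C:\mathbb R\times[0,\infty)\to\mathbb R$ be locally Lipschitz. Let $(b_k)_{k\ge1}$ be bounded, and let $\lambda_k\in(0,1]$ satisfy $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Starting from $(\alpha_1,\beta_1)=(m(b_1),M(b_1))$, define*

$$(\alpha_{k+1},\beta_{k+1})=(1-\lambda_k)(\alpha_k,\beta_k)+\lambda_k\big(m(b_{k+1}),M(b_{k+1})\big),\qquad w_k=\beta_k-\alpha_k^2.\tag{2}$$

*Suppose $\epsilon_k:=|b_{k+1}-\hat C(\alpha_k,w_k)|\to0$ and $\sum\lambda_k\epsilon_k<\infty$. Then $(b_k,\alpha_k,w_k)\to(b,m(b),v(b))$ for some $b$ with $b=\hat C(m(b),v(b))$.*

*Proof.* **Step 1: Height above the curve.** Let $\mathcal A\subset(-\infty,\mu_1^\bullet)$ be a compact interval containing every $m(b_k)$, and hence every $\alpha_k$. Put $H:=\max_{\mathcal A}h''$ and

$$e_k:=\beta_k-h(\alpha_k),\qquad \xi_k:=m(b_{k+1})-\alpha_k .$$

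By Jensen's inequality and boundedness, all $e_k$ lie in some interval $[0,\bar e]$. We have $\alpha_{k+1}=\alpha_k+\lambda_k\xi_k$ and

$$e_{k+1}-e_k=\lambda_k\big[h(\alpha_k+\xi_k)-h(\alpha_k)-e_k\big]-\big[h(\alpha_{k+1})-h(\alpha_k)\big].$$

By convexity, the last bracket is at least $\lambda_kh'(\alpha_k)\xi_k$. Taylor's theorem then gives

$$e_{k+1}\le e_k-\lambda_ke_k+\tfrac H2\lambda_k\xi_k^2.\tag{3}$$

On $\mathcal A\times[0,\bar e]$, define

$$B(\alpha,e):=m\big(\hat C(\alpha,\ h(\alpha)-\alpha^2+e)\big)-\alpha.$$

Extend $B$ to a bounded Lipschitz function on $\mathbb R^2$ by projecting onto this rectangle. Then $\xi_k=B(\alpha_k,e_k)+O(\epsilon_k)$.

**Step 2: A Lyapunov function.** Let $\chi_{\alpha,e}$ be the unique global solution of

$$\chi'(a)=H\,B(a,\chi(a)),\qquad\chi(\alpha)=e.$$

Set $L(\alpha,e):=\chi_{\alpha,e}(\alpha_1)$. This function is constant along the graph of each solution and is bounded on $\mathcal A\times[0,\bar e]$. Solutions do not cross, so Gronwall's inequality, applied in both directions, gives $\Lambda\ge1$ with

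$$\Lambda^{-1}(e'-e)\le L(\alpha,e')-L(\alpha,e)\le\Lambda(e'-e)\qquad(\alpha\in\mathcal A,\ e\le e').\tag{4}$$

Let $\tilde e_k:=\chi_{\alpha_k,e_k}(\alpha_{k+1})$, so that $L(\alpha_{k+1},\tilde e_k)=L(\alpha_k,e_k)$. Because $B$ is bounded and Lipschitz,

$$\tilde e_k=e_k+HB(\alpha_k,e_k)\lambda_k\xi_k+O(\lambda_k^2)=e_k+H\lambda_k\xi_k^2+O(\lambda_k\epsilon_k+\lambda_k^2).$$

Comparing this with (3) and using (4),

$$L(\alpha_{k+1},e_{k+1})\le L(\alpha_k,e_k)-\Lambda^{-1}\lambda_k\big(e_k+\tfrac H2\xi_k^2\big)+K(\lambda_k\epsilon_k+\lambda_k^2).$$

Summing over $k$ yields

$$\sum_k\lambda_ke_k<\infty,\qquad\sum_k\lambda_k\xi_k^2<\infty.\tag{5}$$

By (3) and (5), the upward movements of $e_k$ are summable, so $e_k$ converges. Its limit is zero, by (5) and $\sum\lambda_k=\infty$.

**Step 3: Reduction to one dimension.** By (5) and the Lipschitz property,

$$\alpha_{k+1}=\alpha_k+\lambda_kB(\alpha_k,0)+\zeta_k,\qquad\sum_k|\zeta_k|<\infty.\tag{6}$$

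Suppose $\liminf\alpha_k<\limsup\alpha_k$. By continuity, there is a nondegenerate interval $[a,a']$ strictly between these values on which $B(\cdot,0)$ is everywhere nonnegative or everywhere nonpositive.

In the first case, consider the infinitely many passages from above $a'$ to below $a$. The step entering $[a,a']$ tends to zero. By (6), the remaining steps of a passage descend by at most a tail of $\sum|\zeta_k|$. Late passages therefore cannot cover the distance $a'-a$, a contradiction. The second case is symmetric.

Thus $\alpha_k\to\alpha_\infty$, and (6) forces $B(\alpha_\infty,0)=0$. It follows that $\xi_k\to0$ and $b_k\to b:=m^{-1}(\alpha_\infty)$. Since $e_k\to0$, we have $w_k\to v(b)$. Since $\epsilon_k\to0$, we have $b=\hat C(m(b),v(b))$. □

*Proof of Theorem 1(a).* Put $b_k=c_{k-1}$ and $\lambda_k=F(b_{k+1})/\sum_{j\le k+1}F(b_j)$. Then (2) gives the mean and variance of the first draws in the uncensored histories seen by generation $k$. By Lemma 2, $b_{k+1}=C(\alpha_k,w_k)$.

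Lemma 3 and induction show that $\alpha_k$ and $m(b_k)$ are at least $\min\{\alpha_1,\alpha^\dagger\}$. Hence $F(b_k)\ge p$ for some $p>0$, and $\beta_k\le\mathbb EX_1^2/p$. So $(\alpha_k,w_k)$ is bounded, and therefore so is $b_k$. Finally, $p\le(k+1)\lambda_k\le1/p$. Proposition 2 applies with $\epsilon_k=0$. □

Part (b) is proved in Appendix A.4. The extra difficulty is that the means are unbounded, so a run of bad draws might push cutoffs to $-\infty$. An almost-supermartingale argument rules this out, after which Proposition 2 applies path by path.

# 6 Fictitious Variation and the Limits of Early Stopping

In this section both true draws are Gaussian and $s_2^\bullet\in I_2$. The objectively optimal cutoff is

$$c^\bullet:=\sup\{c:D(c,\mu_2^\bullet,s_2^\bullet)>0\}\in(-\infty,\infty].$$

**Definition 2.** The payoff $u_2$ has **index at most $R$** if each $u=u_2(x_1,\cdot)$ is locally absolutely continuous and $u'(y')\le R\,u'(y)$ for almost all $y<y'$.

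Concave payoffs have index at most $1$. In Example 1 the smallest admissible $R$ is $1/(1-q)$, which is at most $R^*$ exactly when $q\le q^*$.

**Theorem 2.** *(a) Let the true draws be Gaussian with $s_2^\bullet\in I_2$, and let Assumptions 1 and 3 hold. If $u_2$ has index at most $R^*$, or if $I_2$ is a point, then there is exactly one steady state, and $c^\infty<c^\bullet$.*

*(b) Neither conclusion holds with a larger constant. Take Example 1 with any $q\in(q^*,1)$. Let $X_1\sim\mathcal N(0,1)$, $X_2\sim\mathcal N(\mu_2^\bullet,\sigma^2)$, $\underline g=\bar g=g$ and $I_2\supseteq[\sigma^2,\sigma^2+g^2]$.*

- *(i) Let $\kappa=0$. For every $g>0$, there are $\mu_2^\bullet$ and $\sigma$ such that every steady state exceeds $c^\bullet$. If $g$ is large, one may take $\sigma=1$.*
- *(ii) Let $\mu_2^\bullet=0$ and $\sigma=1$. For every large $g$, some $\kappa>0$ yields at least three steady states.*

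At the steady-state cutoff, the perceived mean of the next draw is too low by $\underline g\,d(c)$. The perceived standard deviation is too high by at most $\underline g\sqrt{v(c)}$. The second distortion is smaller than the first, but under heavy censoring they can be almost equal. The constant $R^*$ marks the point at which an agent can start to prefer one unit of standard deviation to one unit of mean.

*Proof of (a).* Theorem 1 gives existence. Suppose first that the index is at most $R^*$. Fix $x$, and write $u=\Delta(x,\cdot)$ and $\tilde D(\nu,\sigma)=D(x,\nu,\sigma^2)$. A monotone function integrable under all Gaussians is $O(e^{\varepsilon y^2})$ for every $\varepsilon>0$, so we may integrate by parts:

$$\partial_\sigma\tilde D-\partial_\nu\tilde D=\mathbb E\big[(N-1)\,u'(\nu+\sigma N)\big].$$

Let $\iota\ge0$ be the essential infimum of $u'$ below $\nu+\sigma$. Above that point, $u'\le R^*\iota$ almost everywhere. The expectation is therefore at most $\iota\,[R^*\,\mathbb E(N-1)^+-\mathbb E(1-N)^+]=0$. Since $\partial_\nu\tilde D>0$, integrating along a segment gives

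$$\tilde D(\nu-t,\sigma+t')<\tilde D(\nu,\sigma)\qquad\text{whenever }0\le t'<t.\tag{7}$$

Let $\sigma(c):=\sqrt{S(v(c))}$. The map $t\mapsto\sqrt{[s_2^\bullet+t^2]_{I_2}}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, and equals $\sqrt{s_2^\bullet}$ at zero. For $c<c'$, Lemma 4 therefore gives

$$0\le\sigma(c')-\sigma(c)<\underline g\,[d(c')-d(c)],\qquad0\le\sigma(c)-\sqrt{s_2^\bullet}<\underline g\,d(c).$$

The first pair of inequalities, together with (7) and the monotonicity of $D$ in $x$, shows that $\Psi$ is strictly decreasing. The second gives $0=\Psi(c^\infty)<D(c^\infty,\mu_2^\bullet,s_2^\bullet)$, so $c^\infty<c^\bullet$.

If $I_2$ is a point, the same argument needs (7) only for $t'=0$, where it follows from Lemma 1. □

*Proof of (b).* In Example 1,

$$D(x,\nu,s)=\sqrt s\;\omega\!\left(\frac{\nu-x}{\sqrt s}\right)-\kappa,\qquad\omega(z):=(1-q)z+q\,\mathbb E(z+N)^+.$$

The function $\omega$ increases strictly from $-\infty$ to $\infty$. Since $\mathbb E(1-N)^+=1+\mathbb E(N-1)^+$, we have $q^*=1/\mathbb E(1-N)^+$ and $\omega(-1)=q/q^*-1>0$. So $\omega$ vanishes at $-z_q$ for some $z_q>1$. Also $v<1$, so $S(v(c))=\sigma^2+g^2v(c)$.

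(i) Here $c^\bullet=\mu_2^\bullet+z_q\sigma$, while a steady state satisfies $c=\mu_2^\bullet-g\,d(c)+z_q\sqrt{\sigma^2+g^2v(c)}$. Hence

$$c-c^\bullet>g\big(z_q\sqrt{v(c)}-d(c)\big)-z_q\sigma.\tag{8}$$

By Lemma 4, there is $\hat c$ such that $z_q\sqrt v-d>0$ on $(-\infty,\hat c]$. Let $\varepsilon>0$ be the minimum of this function on $[\hat c-z_q,\hat c]$. Set $\sigma=\min\{1,g\varepsilon/z_q\}$ and $\mu_2^\bullet=\hat c-z_q\sigma$, so that $c^\bullet=\hat c$.

If a steady state had $c\le\hat c$, then (8) would give $c>\hat c-z_q$. A second use of (8) would give $c-\hat c>g\varepsilon-z_q\sigma\ge0$, a contradiction.

(ii) For fixed $c$, as $g\to\infty$,

$$\frac{\Psi(c)+\kappa}{g}\ \longrightarrow\ \Theta(c):=\sqrt{v(c)}\;\omega\!\left(-\frac{d(c)}{\sqrt{v(c)}}\right).$$

By Lemma 4, $\Theta$ is positive near $-\infty$ and tends to zero there. Pick $c'<c''$ with $0<\Theta(c')<\Theta(c'')$, and put $\kappa=g\,[\Theta(c')+\Theta(c'')]/2$. For large $g$, we have $\Psi(c')<0<\Psi(c'')$. Since $\Psi(c)\to\pm\infty$ as $c\to\mp\infty$, there are at least three zeros. □

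In case (i), Theorem 1 implies that society almost surely ends up stopping too late, even though it underestimates $\mu_2$. In the positive direction, the two theorems combine as follows.

**Corollary 1.** *Under the hypotheses of Theorem 2(a), both learning processes of Theorem 1 converge to the unique steady state $c^\infty<c^\bullet$. If $I_2$ is a point, or if $u_2$ is also convex in $x_2$, then short-memory learning converges to it monotonically from every $c_0$.*

*Proof.* Only the last statement needs an argument. The functions $m$ and $v$ are increasing, and under convexity $D$ is nondecreasing in $s$. So $\Upsilon$ is continuous and nondecreasing, as in Propositions 6 and 10 of He (2018). Moreover, $\Upsilon(c)-c$ has the sign of $\Psi(c)$, which is the sign of $c^\infty-c$. The iterates thus move toward $c^\infty$ without crossing it, and their limit is a fixed point. □

The known-variance case is essentially He's theorem, without his rate bound.

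# Appendix

# A Omitted Proofs

## A.1 Proof of Lemma 1

(a) For $x\in[x',x'']$, monotonicity gives $|\Delta(x,y)|\le|\Delta(x',y)|+|\Delta(x'',y)|$. For $(\nu,s)$ in a compact subset of $\mathbb R\times(0,\infty)$, the $\mathcal N(\nu,s)$ density and its first derivatives in $(\nu,s)$ are dominated by a multiple of one Gaussian density. Dominated convergence gives the continuity and differentiability claims.

Strict monotonicity in $x$ is inherited from $\Delta$. Also $\partial_\nu D=s^{-1/2}\,\mathbb E[N\Delta(x,\nu+\sqrt sN)]>0$, because $\Delta(x,\cdot)$ is strictly increasing. For $s\in I_2$, the density at $y$ is at most $K\exp(-y^2/(4\bar s)+\nu^2/(2\bar s))$, which gives the growth bound.

(b) For each $(\theta,N)$, the map $x\mapsto\Delta(x,\nu_\theta(x)+\sqrt{s_2}N)$ is continuous and strictly decreasing. It tends to $\sup\Delta>0$ at $-\infty$ and to $\inf\Delta<0$ at $+\infty$. Monotone convergence passes these properties to $J_\Pi$. □

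## A.2 Proof of Lemma 4

By an affine change of variable, take $X_1$ standard. Given $X_1\le c$, the variable $U=c-X_1$ has density proportional to $e^{cu-u^2/2}$ on $u>0$, with mean $d$ and variance $v$. As $c\to-\infty$, the moments of $|c|U$ tend to those of a unit exponential, by dominated convergence. So $|c|d\to1$ and $c^2v\to1$.

Differentiating in $c$ gives $d'=v$. Integrating by parts gives $v=1+cd-d^2=1+md<1$. Hence

$$v'=d+(c-2d)v,\qquad v''=2v(1-v)+(c-2d)v'.$$

I use the following observation twice. Suppose a smooth positive function tends to zero at $-\infty$ and has positive second derivative at each critical point. Then its derivative is positive everywhere, since otherwise it would have a local maximum.

The observation applies to $v$, so $v'>0$. Next, $\mathbb E[U-t\mid U>t]=d(c-t)<d(c)$ for $t>0$. Therefore

$$\tfrac12\,\mathbb EU^2=\int_0^\infty d(c-t)\,\mathbb P[U>t]\,dt<d^2,$$

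which says that $d-\sqrt v>0$. The derivative of $d-\sqrt v$ is $W/(2\sqrt v)$, where $W:=2v^{3/2}-v'$. At a zero of $W$, substituting $v'=2v^{3/2}$ and $c-2d=(v'-d)/v$ gives

$$W'=3\sqrt v\,v'-v''=4v^2+2\sqrt v\,(d-\sqrt v)>0.$$

So the observation also applies to $d-\sqrt v$. □

## A.3 Proof of Claim 1

Necessity follows from $d>0$. For sufficiency, the open sets $\{s:D(c,\mu_2^\bullet,s)>0\}$ grow as $c$ falls and cover $I_2$. So one of them, say for $c=c'$, contains $I_2$. By continuity, there are $\varepsilon,\delta>0$ with $D(c',\mu_2^\bullet-\varepsilon,s)\ge\delta$ on $I_2$. By Lemma 4, we can choose $c^\dagger\le c'$ with $\bar g\,d(c)\le\varepsilon$ for all $c\le c^\dagger$. In Example 1, $D(c,\mu_2^\bullet,s)\ge\mu_2^\bullet-c-\kappa$. □

## A.4 Proof of Theorem 1(b)

Here $K$, and the threshold implicit in "for large $k$", may depend on the sample path but not on the agent. I use two standard results for adapted processes.

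- **(RS)** (Robbins and Siegmund, 1971.) If $V_k,p_k,p_k'$ are finite and nonnegative, with $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+p_k)V_k+p'_k$, then $V_k$ has a finite limit almost surely on $\{\sum(p_k+p'_k)<\infty\}$.
- **(LLN)** If $\sup_j\mathbb E[U_j^2\mid\mathcal F_{j-1}]<\infty$ almost surely, then $\frac1k\sum_{j\le k}(U_j-\mathbb E[U_j\mid\mathcal F_{j-1}])=o(k^{-1/3})$ almost surely. This follows from martingale convergence for the series weighted by $j^{-2/3}$, and Kronecker's lemma.

**Step 1: A bound on the posterior.** Consider an agent who sees $n$ histories, of which $k\ge1$ are uncensored. Let $\hat\mu_n$ and $\hat s_n$ be the empirical mean and variance of all $n$ first draws. These draws are i.i.d., so $(\hat\mu_n,\hat s_n)\to(\mu_1^\bullet,s_1^\bullet)$ almost surely.

Let $(Y_j,Z_j)_{j\le k}$ be the uncensored histories, with averages $\bar Y_k,\bar Z_k$. Let $\hat S_k(g)$ be the empirical variance of $Z_j+gY_j$. Replace $(\mu_1,\mu_2)$ by $r_1=\mu_1-\hat\mu_n$ and $r=\nu_\theta(\bar Y_k)-\bar Z_k$. This change has Jacobian one, and

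$$\nu_\theta(x)=\bar Z_k+g(\bar Y_k-x)+r.\tag{9}$$

Stopping decisions are functions of observed draws, so the likelihood is proportional to

$$s_1^{-n/2}\,e^{-n(\hat s_n+r_1^2)/(2s_1)}\cdot s_2^{-k/2}\,e^{-k(\hat S_k(g)+r^2)/(2s_2)}.$$

Let $Q$ be the posterior obtained from the flat prior $\pi\equiv1$. Under $Q$, the blocks $(r_1,s_1)$ and $(r,s_2,g)$ are independent. Given $(s_1,s_2,g)$, we have $r_1\sim\mathcal N(0,s_1/n)$ and $r\sim\mathcal N(0,s_2/k)$. By Assumption 4 and Jensen's inequality, the actual posterior $\Pi$ satisfies

$$\frac{d\Pi}{dQ}=\frac{\pi}{\mathbb E_Q\pi}\le K_\pi^2\,e^{K_\pi\mathbb E_Q(\mu_1^2+\mu_2^2)}\le e^{K(1+\bar Y_k^2+\bar Z_k^2)}.\tag{10}$$

Under $Q$ and given $(s_2,g)$, the variable $\nu_\theta(x)+\sqrt{s_2}N$ is Gaussian, with mean in a bounded set and variance in $[\underline s,2\bar s]$. So Lemma 1(b) applies to $Q$ and to $\Pi$, and all cutoffs are well defined.

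**Step 2: Infinitely many agents continue.** Someone continues almost surely, since $F(c_0)>0$. Consider a path on which exactly $k\ge1$ agents ever do. For all later agents, $\Pi\le KQ$, and the $Q$-law of $(r,s_2,g)$ is the same. Fix $0<\delta'<\sup\Delta$. Then

$$J_\Pi(x)\ge\delta'-K\,\mathbb E_Q\big(\delta'-D(x,\nu_\theta(x),s_2)\big)^+.$$

By (9), the expectation does not depend on the agent. It decreases to zero as $x\to-\infty$. Hence cutoffs are bounded below on this path, and $\sum_tF(c_t)=\infty$. By the conditional Borel–Cantelli lemma, such paths form a null set.

Let $T_k$ be the index of the $k$-th agent to continue, and put $b_k:=c_{T_k}$. Let $\mathcal F_k$ be generated by $T_{k+1}$ and all histories before $T_{k+1}$. The event $\{T_{k+1}=t\}$ is the intersection of $\{X_{1,t}\le c_t\}$ with an event determined by the first $t-1$ histories.

Therefore $b_{k+1}$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the draw $Y_{k+1}$ has the law of $X_1$ conditioned on $X_1\le b_{k+1}$, and $Z_{k+1}$ is an independent copy of $X_2$. By (LLN), $\bar Z_k=\mu_2^\bullet+o(k^{-1/3})$.

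**Step 3: A lower bound on each cutoff.** Put

$$\rho_k:=k^{-1/4}(1+|\bar Y_k|),\qquad a_k:=\min\{\alpha^\dagger,\ \bar Y_k-\rho_k\}.$$

I claim that for large $k$, every agent who sees exactly $k$ uncensored histories uses a cutoff $c$ with

$$m(c)\ge a_k.\tag{11}$$

Let $x=m^{-1}(a_k)\le c^\dagger$ and $G=\{|r|\le\underline g\rho_k/2\}$. For large $k$, we have $|\bar Z_k-\mu_2^\bullet|\le\underline g\rho_k/2$. On $G$, (9) then gives $\nu_\theta(x)\ge\mu_2^\bullet-\bar g\,d(x)$, so $D(x,\nu_\theta(x),s_2)\ge\delta$. Off $G$, Lemma 1(a) gives

$$D(x,\nu_\theta(x),s_2)\ge D(c^\dagger,\nu_\theta(c^\dagger),s_2)\ge-e^{K(1+\bar Y_k^2+r^2)}.$$

By (10),

$$J_\Pi(x)\ge\delta-e^{K(1+\bar Y_k^2)}\,\mathbb E_Q\big[e^{Kr^2}\mathbf 1_{G^c}\big].$$

Since $\mathbb E_Qe^{kr^2/(4\bar s)}\le\sqrt2$, the last expectation is at most $\sqrt2\exp(-k\underline g^2\rho_k^2/(32\bar s))$ once $k\ge8\bar sK$. As $k\rho_k^2\ge\sqrt k\,(1+\bar Y_k^2)$, we get $J_\Pi(x)>0$ for large $k$. This proves (11).

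**Step 4: Cutoffs do not escape to $-\infty$.** Define

$$\psi(y):=\int_y^\infty\min\{1,(\alpha^\dagger-t)^+\}\,dt.$$

Then $-1\le\psi'\le0$ and $\psi(y)\ge\alpha^\dagger-y-\frac12$. Almost everywhere, $\psi''$ is the indicator of $[\alpha^\dagger-1,\alpha^\dagger]$. Expand $\psi(\bar Y_{k+1})$ around $\bar Y_k$, for $k$ large enough that (11) holds. In this step, $K_0$ denotes a nonrandom constant.

The linear term has conditional mean $\psi'(\bar Y_k)\,(m(b_{k+1})-\bar Y_k)/(k+1)$. This vanishes if $\bar Y_k\ge\alpha^\dagger$. Otherwise, by (11), it is at most $\rho_k/(k+1)\le K_0k^{-5/4}(1+\psi(\bar Y_k))$.

For the remainder, let $y$ be the point of $[\alpha^\dagger-1,\alpha^\dagger]$ nearest to $\bar Y_k$. There are two cases.

- If $\bar Y_k\le\alpha^\dagger-1$, the remainder is at most $((Y_{k+1}-y)^+)^2/(2(k+1)^2)$. Its conditional mean is at most $K_0k^{-2}$, because $Y_{k+1}$ is stochastically smaller than $X_1$.
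- If $\bar Y_k>\alpha^\dagger-1$, the remainder is at most $(Y_{k+1}-y)^2/(2(k+1)^2)$. Now $a_k\ge\alpha^\dagger-2-|\alpha^\dagger-1|$, so (11) bounds $F(b_{k+1})$ below by a nonrandom positive number. The conditional mean is again at most $K_0k^{-2}$.

Thus, almost surely, for all large $k$,

$$\mathbb E[\psi(\bar Y_{k+1})\mid\mathcal F_k]\le(1+K_0k^{-5/4})\,\psi(\bar Y_k)+K_0k^{-5/4}.$$

Apply (RS) with $p_k=K_0k^{-5/4}$, taking $p'_k$ to be the positive part of $\mathbb E[\psi(\bar Y_{k+1})\mid\mathcal F_k]-(1+p_k)\psi(\bar Y_k)$. It follows that $\bar Y_k$ is bounded below. By (11), so is $b_k$.

**Step 5: Sample moments.** Define $\alpha_k,\beta_k,w_k$ by (2) with $\lambda_k=1/(k+1)$. Since $\inf_kF(b_k)>0$, these sequences are bounded, and (LLN) applies to $Y_j$, $Y_j^2$, $Y_jZ_j$ and $Z_j^2$. Uniformly in $g\in[\underline g,\bar g]$,

$$\bar Y_k=\alpha_k+o(k^{-1/3}),\qquad\hat S_k(g)=s_2^\bullet+g^2w_k+o(k^{-1/3}).\tag{12}$$

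In particular, (10) becomes $\Pi\le KQ$. Also $w_k\ge\inf_jv(b_j)>0$, because $v$ is continuous and positive and tends to $s_1^\bullet$ at $+\infty$.

**Step 6: Posterior concentration.** Let $\ell_k(s,g):=\log s+(s_2^\bullet+g^2w_k)/s$. By (12), the $Q$-density of $(s_2,g)$ is proportional to $\sqrt{s_2}\,\exp(-\frac k2\ell_k(s_2,g)+O(k^{2/3}))$. We have

$$\partial_s\ell_k(s,\underline g)=\frac{s-s_2^\bullet-\underline g^2w_k}{s^2},\qquad \ell_k(s,g)-\ell_k(s,\underline g)=\frac{(g^2-\underline g^2)\,w_k}{s}.$$

Hence, on $I_2\times[\underline g,\bar g]$,

$$\ell_k(s,g)-\ell_k(S(w_k),\underline g)\ge\frac{(s-S(w_k))^2}{2\bar s^2}+\frac{w_k(g-\underline g)^2}{\bar s}.$$

Within distance $1/k$ of the minimizer, the left side is at most $K/k$. That neighborhood has uniform measure at least $k^{-2}/K$.

Let $G_k$ be the event that $|r|$, $|s_2-S(w_k)|$ and $|g-\underline g|$ are all at most $k^{-1/8}$. The preceding bounds and the Gaussian tail of $r$ give, for large $k$,

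$$Q(G_k^c)\le Kk^2\exp\big(-k^{3/4}/K+Kk^{2/3}\big)\le1/k.$$

**Step 7: Conclusion.** Let $x$ range over a compact interval containing all the points $C(\alpha_k,w_k)\pm1$. On $G_k$, (9), (12) and Lemma 1(a) give

$$|D(x,\nu_\theta(x),s_2)-J(x;\alpha_k,w_k)|\le Kk^{-1/8}.$$

Off $G_k$, this difference is at most $Ke^{Kr^2}$, whose second moment under $Q$ is bounded for large $k$. By Cauchy–Schwarz and $\Pi\le KQ$,

$$|J_\Pi(x)-J(x;\alpha_k,w_k)|\le Kk^{-1/8}.$$

By (1), for large $k$, every agent who sees exactly $k$ uncensored histories uses a cutoff within $Kk^{-1/8}$ of $C(\alpha_k,w_k)$. This includes $b_{k+1}$. So $(b_k)$ is bounded, and Proposition 2 applies with $\hat C=C$ and $\epsilon_k=O(k^{-1/8})$. Hence $(\alpha_k,w_k)\to(m(c^\infty),v(c^\infty))$ for a steady state $c^\infty$, and $c_t\to c^\infty$.

Finally, $r_1$ and $r$ tend to zero in mean under $Q$, and $(s_2,g)$ concentrates at $(S(v(c^\infty)),\underline g)$. The argument of Step 6, applied to $\log s_1+\hat s_n/s_1$, shows that $s_1$ concentrates at $[s_1^\bullet]_{I_1}$. Since $\mu_1=\hat\mu_n+r_1$ and $\mu_2=\bar Z_k+r+g(\bar Y_k-\mu_1)$, we obtain $\mathbb E_Q|\theta-\theta^\infty|\to0$. The bound $\Pi\le KQ$ transfers this to $\Pi_t$. □
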